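# Optimal Rates for Learning Geodesics from Infinitesimal Values of a Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the shortest paths for all pairs can be learned from $N$ noisy evaluations of an infinitesimally defined metric. For uniformly elliptic Riemannian metrics of Hölder smoothness $s$ on the $n$-torus, $n\ge2$, we determine the minimax excess length up to logarithmic factors. For $s\ge2$, it is $N^{-s/(2s+n-1)}$ for the worst pair and $N^{-(2s-1)/(2s+n)}$ for a uniformly random pair, even with adaptive evaluations. For $s<2$ and non-adaptive evaluations, both are $N^{-2s/(3s+2n)}$. We also determine the rates for uniformly convex Finsler metrics with $s\ge3$. A midpoint tree of logarithmic depth attains every rate, with no assumption on cut loci, conjugate points, or continuity of midpoints.

## 1 Introduction

In many planning tasks, the cost of an infinitesimal motion can be measured, while the distance between two far points cannot. Kasaura (2024) proposed to learn the geodesics for all pairs from such local values, and to generate them by inserting midpoints recursively. His experiments measure the cost of training by the number of evaluations of the metric, and they test the learned policy on random pairs. His soundness theorem concerns the limit of an exact iteration and assumes that midpoints depend continuously on the endpoints.

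This leaves a basic question open. How short can the generated paths be after $N$ evaluations, and what prevents any method from doing better?

A first answer is to estimate the metric and bound the error of a path by the error of the metric. A function of $p$ variables with smoothness $s$ is estimated from noisy values at the rate $N^{-s/(2s+p)}$ (Stone, 1982). One may hope to do better, because errors cancel along a path. There are two obstacles. A planner searches for the paths on which the errors do not cancel. Moreover, minimizing geodesics are unstable at cut points, which every closed manifold has.

We determine the optimal rates on the torus, which is the configuration space of an arm with freely rotating joints. Table 1 lists them.

| Metrics | Metric itself | Worst pair | Random pair | Lower bound covers |
|---|---|---|---|---|
| Riemannian, $0<s<2$ | $\frac{s}{2s+n}$ | $\frac{2s}{3s+2n}$ | $\frac{2s}{3s+2n}$ | non-adaptive learners |
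| Riemannian, $s\ge2$ | $\frac{s}{2s+n}$ | $\frac{s}{2s+n-1}$ | $\frac{2s-1}{2s+n}$ | all learners |
| Finsler, $s\ge3$ | $\frac{s}{2s+2n-1}$ | $\frac{s}{2s+2n-2}$ | $\frac{2s-2}{2s+2n-1}$ | all learners |

*Table 1: The exponent $r$ of the minimax rate $N^{-r}$ under Gaussian noise, up to logarithmic factors. The column "Metric itself" is classical.*

The table has three consequences.

- In every row, the geodesics for all pairs are polynomially easier to learn than the metric.
- In the last two rows, adaptive data collection, including on-policy collection, gains at most logarithmic factors over a fixed grid.
- For random pairs, the non-adaptive exponent is discontinuous. It jumps from $2/(n+3)$ to $3/(n+4)$ at $s=2$, where curvature becomes bounded.

The fast rate for random pairs comes from a geometric statement (Theorem 3). Suppose that two uniformly elliptic Riemannian metrics with bounded second derivatives are $\delta$-close in the Hölder norm of order $1/2$. Then the geodesics of one have mean excess length $O(\delta^2\log^8(1/\delta))$ in the other.

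## 2 Related Works

### 2.1 Generation of Paths by Recursive Prediction

The midpoint tree of Kasaura (2024) modifies the sub-goal tree of Jurgenson et al. (2020). Park et al. (2025) and Jeon and Lee (2026) develop related value-learning methods and show that the recursion has logarithmic depth. Kelshaw and Magri (2024) learn distances from a given metric through the eikonal equation. Our subject is the number of evaluations that any such method needs.

### 2.2 Estimation of Geodesic Distances

The closest statistical works use other observation models. Arias-Castro and Chau (2020) and Aamari et al. (2022) obtain minimax rates for distances on a submanifold from sampled points. Taupin (2026) estimates conformal metrics from point clouds. Fefferman et al. (2025) recover distances from noisy observations of pairwise distances. We know of no earlier minimax rates for the excess length of paths learned from noisy infinitesimal values.

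Fast rates for decisions usually require a margin assumption (Audibert and Tsybakov, 2007; Farahmand, 2011). Here a margin property follows from the geometry.

### 2.3 Origins of the Techniques

The recursion in § 4.2 minimizes the discrete path energy studied by Rumpf and Wirth (2015). The argument in § 4.4 is a form of chaining. Mao and Rubinstein (2026) also control the overfitting of shortest paths through their deviations across scales, for sequence alignment.

The gain of half a derivative in Lemma 8 is familiar from X-ray transforms and velocity averaging (Golse et al., 1988). We prove the version that we need, for metrics with only two bounded derivatives. The lower bounds use the methods of Le Cam and Assouad (see Tsybakov, 2009). Hiding a path in noise goes back at least to Arias-Castro et al. (2008).

## 3 Preliminaries and Notation

### 3.1 Riemannian and Finsler Metrics

We work on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with $n\ge2$. Curves are Lipschitz, and we lift them to $\mathbb R^n$ when we subtract them. For a metric $F(x,v)$, positively homogeneous of degree one in $v$, the length and the energy of a curve are
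$$L_F(\beta)=\int F(\beta,\dot\beta)\,dt,\qquad E_F(\beta)=\int F(\beta,\dot\beta)^2\,dt .$$
The distance $d_F$ is the infimum of lengths and need not be symmetric. The *excess* of a curve from $x$ to $y$ is
$$e_F(\beta)=L_F(\beta)-d_F(x,y).$$

For $s>0$, put $k=\lceil s\rceil-1$ and let $\|f\|_s$ be the norm of $C^{k,s-k}$. In particular, $\|f\|_2$ is the $C^{1,1}$ norm. We write $\|f\|_0$ for the supremum norm. Fix $\Lambda>1$ and consider two classes.

- For $s>0$, the class $\mathcal R^s$ consists of the metrics $F=\sqrt{g_x(v,v)}$ with $\Lambda^{-1}I\le g\le\Lambda I$ and $\|g-I\|_s\le\Lambda$. For this class, put $p=n$.
- For $s\ge3$, the class $\mathcal F^s$ consists of the Finsler metrics with $\frac12\nabla_v^2F^2\ge\Lambda^{-1}I$ and $\|F-1\|_s\le\Lambda$ on $\mathbb T^n\times S^{n-1}$. For this class, put $p=2n-1$.

Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $n,s,\Lambda$. We assume that $N$ is large.

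### 3.2 Learners and Risks

A *learner* makes $N$ queries $(x_i,v_i)$ with $|v_i|=1$ and receives
$$F(x_i,v_i)+\sigma Z_i ,$$
where the $Z_i$ are independent standard Gaussians. The evaluations are *noisy* if $\sigma=1$ and *exact* if $\sigma=0$. By homogeneity, an exact query is one evaluation of Kasaura's local cost $F(x,y-x)$.

The learner may be randomized. It is *non-adaptive* if its queries do not depend on the answers. It outputs, measurably, a curve $\beta_{xy}$ from $x$ to $y$ for every pair. Its two risks are
$$R_{\max}=\mathbb E\sup_{x,y}e_F(\beta_{xy}),\qquad R_{\rm mean}=\mathbb E\iint e_F(\beta_{xy})\,dx\,dy .$$
We say that a risk *has exponent $r$* over a class if the following two statements hold. Some learner has risk at most $N^{-r}(\log N)^{O(1)}$ throughout the class. Every learner has risk $\gtrsim N^{-r}$ at some member of the class.

## 4 Theoretical Results

We state the results in § 4.1 and describe the learner in § 4.2. After two geometric lemmas in § 4.3, we prove the upper bounds in § 4.4 and § 4.5, and the lower bounds in § 4.6.

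### 4.1 Main Statements

**Theorem 1 (Worst pair).** Let the evaluations be noisy.

1. Over $\mathcal R^s$ with $s\ge2$, $R_{\max}$ has exponent $s/(2s+n-1)$.
2. Over $\mathcal F^s$ with $s\ge3$, $R_{\max}$ has exponent $s/(2s+2n-2)$.
3. Over $\mathcal R^s$ with $0<s<2$, and among non-adaptive learners, $R_{\max}$ has exponent $2s/(3s+2n)$.

**Theorem 2 (Random pair).**

1. Over $\mathcal R^s$ with $s\ge2$, $R_{\rm mean}$ has exponent $(2s-1)/(2s+n)$ for noisy evaluations and $(2s-1)/n$ for exact evaluations.
2. Over $\mathcal F^s$ with $s\ge3$, $R_{\rm mean}$ has exponent $(2s-2)/(2s+2n-1)$ for noisy evaluations and $(2s-2)/(2n-1)$ for exact evaluations.
3. Over $\mathcal R^s$ with $0<s<2$, for noisy evaluations and among non-adaptive learners, $R_{\rm mean}$ has exponent $2s/(3s+2n)$.

In both theorems, the upper bounds are attained by a non-adaptive learner. It uses $N^{O(1)}$ arithmetic operations and outputs a midpoint tree of depth $O(\log N)$.

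**Theorem 3 (Stability in the mean).** Let $0<\delta\le1/2$, and let $\hat\gamma_{xy}$ be minimizing geodesics of $\hat F$.

1. If $F,\hat F\in\mathcal R^2$ and $\|g-\hat g\|_{1/2}\le\delta$, then
$$\iint e_F(\hat\gamma_{xy})\,dx\,dy\lesssim\delta^2\log^8(1/\delta).$$
2. If $F,\hat F\in\mathcal F^3$ and $\|F-\hat F\|_1\le\delta$ on $\mathbb T^n\times S^{n-1}$, the same integral is $\lesssim\delta^2\log(1/\delta)$.

### 4.2 Midpoint Tree

We first estimate a function $a$ of $p$ variables that determines the metric. In the Finsler case, $a$ is the restriction of $F$ to $\mathbb T^n\times S^{n-1}$. In the Riemannian case, $a(x)$ lists the values $F(x,v)$ at the directions $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/\sqrt2$, $i<j$. By polarization, $F(x,v)=\Phi(a(x),v)$. The function $\Phi$ is smooth for $v\ne0$ on a neighborhood of the compact set of possible values of $a$.

We use standard local polynomial interpolation at a width $w$, glued by a partition of unity. It provides $O(w^{-p})$ nodes $z$, with $O(1)$ nodes in each ball of radius $w$, and smooth functions $\psi_z$. Each $\psi_z$ is supported within $O(w)$ of $z$ and satisfies $|\nabla^j\psi_z|\lesssim w^{-j}$ for $j\le3$. For integers $0\le j\le3$, the interpolant $\bar a=\sum_za(z)\psi_z$ satisfies
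$$\|\bar a-a\|_j\lesssim w^{s-j}\quad\text{if }j\le s,\qquad |\nabla^j\bar a|\lesssim1+w^{s-j}.\tag{1}$$

The learner divides its queries equally among the nodes and interpolates the sample means. The result is
$$\hat a=\bar a+\xi,\qquad \xi=\nu\sum_zZ_z\psi_z,\qquad \nu\asymp\sigma(Nw^p)^{-1/2},$$
where the $Z_z$ are independent standard Gaussian vectors. With probability $1-O(N^{-2})$,
$$\|\xi\|_j\lesssim\nu w^{-j}\sqrt{\log N}\qquad(0\le j\le3).\tag{2}$$
Let $\bar F$ and $\hat F$ be the metrics determined by $\bar a$ and $\hat a$.

Next, on the grid of spacing $4^{-D}$, put $V_0(x,y)=\hat F(x,y-x)$, using a shortest representative of $y-x$. For $0\le i<D$, define the actors and critics
$$\pi_i(x,y)\in\arg\min_m\left(V_i(x,m)^2+V_i(m,y)^2\right),$$
$$V_{i+1}(x,y)^2=2V_i(x,\pi_i(x,y))^2+2V_i(\pi_i(x,y),y)^2 .$$
The actor's objective is Kasaura's, while the critic propagates energy where his propagates length. To generate a path, we move the endpoints to nearest grid points, insert points by $\pi_{D-1},\dots,\pi_0$, and join consecutive points by segments.

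**Lemma 4.** Suppose that $\hat F$ is convex in $v$, that $\hat F\asymp|v|$, and that $|\hat F(x,v)-\hat F(y,v)|\le N|x-y||v|$. For some $D=O(\log N)$, every generated path $\beta$ satisfies $e_{\hat F}(\beta)\le N^{-4s-2}$.

See Appendix A.1 for the proof.

For each width used below, (2) implies the hypotheses of the lemma. If they fail, the learner outputs straight segments. The excess is therefore always $O(1)$, so events of probability $O(N^{-2})$ do not affect the noisy rates.

### 4.3 Nearly Shortest Curves

Call a metric *regular at scale $\ell\le1$* if, almost everywhere on $|v|=1$,
$$\nabla_v^2F^2\asymp I,\qquad|\nabla_x\nabla_vF^2|\lesssim\ell^{-1},\qquad|\nabla_x^2F^2|\lesssim\ell^{-2}.$$
Members of $\mathcal R^2$ and $\mathcal F^3$ are regular at scale $1$. By (1), $\bar F$ is regular at the scale
$$\ell=w^{1-\kappa},\qquad\kappa=\min\{1,s/2\}.\tag{3}$$

**Lemma 5.** There is $c_1>0$ with the following property. Let $F$ be regular at scale $\ell$. Let $\beta$ have $F$-speed at most $2$ on an interval $I$ with $|I|\le c_1\ell$. Let $\alpha$ be a minimizing geodesic with the same endpoints, parametrized on $I$ with constant speed. Then
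$$\int_I|\dot\beta-\dot\alpha|^2\lesssim E_F(\beta)-E_F(\alpha).$$
If $\beta$ has unit speed, the right side is at most $2e_F(\beta)$.

*Proof.* Both curves are short, so they have lifts with the same endpoints. Put $\eta=\beta-\alpha$ and $h(r)=E_F(\alpha+r\eta)$ for $0\le r\le1$. These curves have bounded speed, and $F^2$ is $C^{1,1}$ for bounded $v$. Hence, almost everywhere,
$$h''\ge\int_I\left(c|\dot\eta|^2-C\ell^{-1}|\eta||\dot\eta|-C\ell^{-2}|\eta|^2\right).$$
Since $\|\eta\|_{L^2}\le|I|\,\|\dot\eta\|_{L^2}$, this is at least $\frac c2\int_I|\dot\eta|^2$ when $c_1$ is small. The curve $\alpha$ minimizes energy, so $h'(0)=0$, and the first claim follows.

For unit speed, let $d$ be the distance between the endpoints. Then $h(1)-h(0)=|I|-d^2/|I|\le2(|I|-d)$. ∎

In particular, short minimizing geodesics are unique. They also depend on their endpoints in a $\frac12$-Hölder way in the $H^1$ norm. To see this, add an affine function to one geodesic so that its endpoints match those of the other, and apply the lemma.

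The next lemma measures the stability of a long geodesic by how far it extends as a minimizer.

**Lemma 6.** Let $F$ belong to $\mathcal R^2$ or $\mathcal F^3$. Let $\gamma:\mathbb R\to\mathbb T^n$ be a unit-speed geodesic that is minimizing on $[0,T+\rho]$, where $0<\rho\le c_1/2$. Let $\beta$ go from $\gamma(0)$ to $\gamma(T)$ with excess $e\le1$. Parametrize $\beta$ with unit speed on $[-e,T]$. Then
$$\int_{-e}^T|\dot\beta-\dot\gamma|^2\lesssim e/\rho .$$

*Proof.* Choose lifts that agree at time $T$, and extend $\beta$ by $\gamma$ on $[T,T+\rho]$. The extended curve still has excess $e$, so each of its subarcs has excess at most $e$.

Cover $[-e,T+\rho]$ by $O(1)$ subintervals $I_1,I_2,\dots$ of length at most $c_1$. Choose them so that $I_1\supseteq[T,T+\rho]$ and consecutive intervals overlap in length at least $c_1/2$. Write $\Gamma_\alpha=(\alpha,\dot\alpha)$. Lemma 5 gives geodesics $\alpha_j$ with
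$$\int_{I_j}|\Gamma_\beta-\Gamma_{\alpha_j}|^2\lesssim e .$$

The geodesic equation is Lipschitz for bounded velocities. By Gronwall's inequality, for two geodesics, $|\Gamma_\alpha-\Gamma_{\alpha'}|$ changes by at most a constant factor over a bounded range of times. Since $\beta=\gamma$ on $[T,T+\rho]$, we obtain $|\Gamma_\gamma-\Gamma_{\alpha_1}|^2\lesssim e/\rho$ throughout $[-e,T+\rho]$. In the same way, the overlaps give $|\Gamma_{\alpha_j}-\Gamma_{\alpha_{j+1}}|^2\lesssim e$. The triangle inequality completes the proof. ∎

### 4.4 Worst Pair

We now bound how much of the noise a curve can collect in terms of its excess. Call a curve *taut* if the endpoints of each subarc of $\bar F$-length $t\ge w$ are at $\bar F$-distance at least $t/2$.

**Proposition 7.** Suppose that $1/N\le w\to0$ and $\nu\sqrt{\log N}\to0$. With probability $1-O(N^{-2})$, every taut curve $\beta$, with $e=e_{\bar F}(\beta)$, satisfies the following bound. In the Riemannian case,
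$$|L_{\hat F}(\beta)-L_{\bar F}(\beta)|\lesssim\nu(\log N)^{3/2}\left(\sqrt{w/\ell}+e^{1/4}+\nu\right)+N^{-1}.\tag{4}$$
In the Finsler case,
$$|L_{\hat F}(\beta)-L_{\bar F}(\beta)|\lesssim\nu\sqrt{\log N}\left(\sqrt w+\sqrt e/w\right)+N^{-1}.\tag{5}$$

*Proof.* We first treat the Riemannian case. Geodesics and speeds refer to $\bar F$. On the event (2), the difference of lengths is $X(\beta)+O(\nu^2\log N)$, where
$$X(\beta)=\nu\sum_zZ_z\cdot B_z(\beta),\qquad B_z(\beta)=\int\nabla_a\Phi(\bar a(\beta),\dot\beta)\,\psi_z(\beta)\,dt .$$

*One insertion of a point.* Let $w\le t\le c_1\ell$. Let $\alpha$ be a minimizing geodesic from $x$ to $y$ on $[0,t]$. Let $\alpha'$ consist of two minimizing geodesics, from $x$ to $m$ and from $m$ to $y$, each on half of this interval. Assume that all three speeds lie in $[1/2,1]$. Put
$$\eta=\alpha'-\alpha,\qquad u^2=\frac1t\int_0^t|\dot\eta|^2 .$$
Then $u\lesssim1$ and $|\eta|\le tu$.

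Each of the two curves spends time $O(w)$ in the support of each $\psi_z$, and the supports have bounded overlap. The Cauchy–Schwarz inequality therefore gives $\sum_z|B_z(\alpha)|^2\lesssim wt$ and
$$\sum_z|B_z(\alpha')-B_z(\alpha)|^2\lesssim w\int_0^t\left(\min\{1,|\eta|/w\}^2+|\dot\eta|^2\right)\lesssim t^2u .$$
The last step uses $\min\{1,r\}^2\le r$ and $w\le t$. By the Gaussian tail bound,
$$|X(\alpha)|\lesssim\nu\sqrt{wt\log N}+N^{-2},\qquad|X(\alpha')-X(\alpha)|\lesssim\nu t\sqrt{u\log N}+N^{-2}.\tag{6}$$

With probability $1-O(N^{-2})$, these bounds hold for all admissible $(t,x,m,y)$ at once. Indeed, a union bound covers any net of polynomial size in this set. On the event (2), both sides of (6) are Hölder continuous in the parameters with constants $N^{O(1)}$, by the observation after Lemma 5. A fine enough net thus leaves an error of at most $N^{-2}$.

*Summation over the midpoint tree of $\beta$.* Parametrize $\beta$ with unit speed on $[0,T]$, where $T\lesssim1$ by tautness. If $T<w$, the claim follows from (2). Otherwise, put $t_k=T2^{-k}$. Let $k_0$ be the least $k\ge0$ with $t_k\le c_1\ell$, and let $k_1$ be the greatest $k$ with $t_k\ge w$.

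For $k_0\le k\le k_1$, let $\beta_k$ be the broken geodesic through the points $\beta(jt_k)$. By tautness, its speeds lie in $[1/2,1]$. The excesses of the $2^k$ subarcs of $\beta$ sum to at most $e$, so Lemma 5 gives
$$\int_0^T|\dot\beta-\dot\beta_k|^2\lesssim e .\tag{7}$$

At the top level, $2^{k_0}\lesssim1/\ell$, and (6) gives
$$|X(\beta_{k_0})|\lesssim\nu\sqrt{(w/\ell)\log N}+2^{k_0}N^{-2}.$$
In passing from $\beta_k$ to $\beta_{k+1}$, let $u_j$ be the value of $u$ on the $j$-th interval. By (7), $\sum_jt_ku_j^2\lesssim e$. Hölder's inequality then gives $\sum_jt_k\sqrt{u_j}\lesssim e^{1/4}$. Hence
$$|X(\beta_{k+1})-X(\beta_k)|\lesssim\nu e^{1/4}\sqrt{\log N}+2^kN^{-2}.$$
At the bottom level, $\eta=\beta-\beta_{k_1}$ vanishes at times spaced less than $2w$ apart. By (2) and (7),
$$|X(\beta)-X(\beta_{k_1})|\lesssim\nu\sqrt{\log N}\int\left(|\eta|/w+|\dot\eta|\right)\lesssim\nu\sqrt{e\log N}.$$
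Summing over the $O(\log N)$ levels proves (4).

In the Finsler case, $\ell=1$ and the difference of lengths is exactly $X(\beta)=\int\xi(\beta,\dot\beta)\,dt$, with $\xi$ extended homogeneously. The first bound of (6) holds with the same proof and controls $X(\beta_{k_0})$. By (7) and the Lipschitz bound in (2), $|X(\beta)-X(\beta_{k_0})|\lesssim\nu w^{-1}\sqrt{e\log N}$. This proves (5). ∎

*Proof of the upper bounds in Theorem 1.* Take $w\asymp N^{-1/(2s+p-\kappa)}$, so that $\nu\asymp w^{s-\kappa/2}$. On the event (2), $\hat F/\bar F\to1$ uniformly, so Lemma 4 shows that every generated path $\beta$ is taut.

Apply Proposition 7 to $\beta$ and to a minimizing $\bar F$-geodesic with the same endpoints. By Lemma 4, $e=e_{\bar F}(\beta)$ is at most a constant times the right side of (4) or (5). Young's inequality absorbs the power of $e$. In the Riemannian case, this gives
$$e\lesssim\left(\nu w^{\kappa/2}+\nu^{4/3}\right)\log^2N\lesssim w^s\log^2N,$$
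because $\frac43(s-\kappa/2)\ge s$. In the Finsler case, it gives
$$e\lesssim\left(\nu\sqrt w+\nu^2/w^2\right)\log N\lesssim w^s\log N,$$
because $2s-3\ge s$. Finally, $e_F(\beta)\le e+O(w^s)$ by (1). ∎

### 4.5 Random Pair

Let $\omega=(x,\theta)\in\mathbb T^n\times S^{n-1}$ denote the unit-speed geodesic $\gamma$ that leaves $x$ in the direction $\theta$. Fix a constant $T_0$ that exceeds the diameter by at least $1$, and put
$$Mf(\omega)=\sup_{I\subseteq[-T_0,T_0]}\left|\int_If(\gamma,\dot\gamma)\,dt\right|,$$
where $I$ ranges over intervals.

**Lemma 8.** Let $F\in\mathcal R^2$ and $\lambda\ge2$. Let $f(x,v)$ be positively homogeneous of degree one in $v$, with $|f|+|\nabla_vf|\le1$ for $|v|=1$. Suppose that its Fourier coefficients in $x$ are supported in $\lambda/2\le|k|\le2\lambda$. Then
$$\|Mf\|_{L^2(d\omega)}\lesssim\lambda^{-1/2}\log^{5/2}(2\lambda).$$

See Appendix A.2 for the proof.

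*Proof of Theorem 3.* We may assume that $\delta$ is small. For a pair $(x,y)$, let $\gamma$ be a minimizing $F$-geodesic, with initial condition $\omega$ and length $T$. Let $\tau(\omega)$ be its cut time, and put
$$\rho=\min\{\tau(\omega)-T,\ c_1/2\}.$$
Define $\hat\omega$ and $\hat\rho$ in the same way for $\hat F$ and $\hat\gamma=\hat\gamma_{xy}$.

*Few pairs are close to a cut point.* For fixed $x$, the map $(T,\theta)\mapsto\gamma(T)$ is Lipschitz. By the area formula, every $h\ge0$ satisfies
$$\iint h(\omega,T)\,dx\,dy\lesssim\int\!\!\int_0^{\tau(\omega)}h(\omega,T)\,dT\,d\omega .\tag{8}$$
Thus, the pairs with $\rho\le\delta^2$ have measure $O(\delta^2)$, and every function $D(\omega)$ satisfies
$$\iint_{\rho>\delta^2}\frac{D(\omega)^2}{\rho}\,dx\,dy\lesssim\|D\|_{L^2}^2\log(1/\delta).\tag{9}$$
The same statements hold for $\hat F$.

*A pointwise bound.* Put $G=\hat F-F$, and let $L_G$ denote the integral of $G$ along a curve. Consider the symmetric quantity
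$$S=e_F(\hat\gamma)+e_{\hat F}(\gamma)=L_G(\gamma)-L_G(\hat\gamma).$$
It is $O(\delta)$. By symmetry, assume that $\rho\ge\hat\rho>0$.

Let $\beta$ be $\hat\gamma$ with the parametrization of Lemma 6 on $I=[-e,T]$, where $e=e_F(\hat\gamma)\le S$. Put $\eta=\beta-\gamma$, with $\eta(T)=0$. Then
$$\sup_I|\eta|\le\Theta:=\int_I|\dot\eta|\lesssim\sqrt{S/\rho}.\tag{10}$$
Extending $\gamma$ from $[0,T]$ to $I$ changes $L_G(\gamma)$ by $O(\delta e)\le S/2$. Hence
$$S\le2\left|L_G(\beta)-L_G(\gamma|_I)\right|.\tag{11}$$
In case 2, the right side is $O(\delta\Theta)$. Thus $S\lesssim\delta^2/\rho$, and (9) proves the claim.

*Cancellation in case 1.* Take a Littlewood–Paley decomposition $G=\sum_\lambda G_\lambda$ in $x$, over $\lambda=1,2,4,\dots$. For $|v|=1$, the functions $G$ and $\nabla_vG$ of $x$ have $\frac12$-Hölder norm $O(\delta)$ and Lipschitz norm $O(1)$. Therefore
$$A_\lambda:=\sup_{x,\,|v|=1}\left(|G_\lambda|+|\nabla_vG_\lambda|\right)\lesssim\min\{\delta\lambda^{-1/2},\lambda^{-1}\}.$$
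With $\mathbf j$ ranging over all multi-indices, define
$$D_\lambda=A_\lambda+\sum_{\mathbf j}\frac{(1+|\mathbf j|)\lambda^{1-|\mathbf j|}}{\mathbf j!}\,M(\partial_x^{\mathbf j}G_\lambda).$$
Define $\hat D_\lambda$ by the same formula with the geodesics of $\hat F$. We claim that
$$\left|L_{G_\lambda}(\beta)-L_{G_\lambda}(\gamma|_I)\right|\le\Theta\left(D_\lambda(\omega)+\hat D_\lambda(\hat\omega)\right).\tag{12}$$

If $\lambda\Theta>1$, we bound the two integrals separately by the terms with $\mathbf j=0$. This is valid because $L_{G_\lambda}$ does not depend on the parametrization.

If $\lambda\Theta\le1$, we first replace $\dot\beta$ by $\dot\gamma$, at a cost of at most $A_\lambda\Theta$. We then expand the trigonometric polynomial $G_\lambda(\gamma+\eta,\dot\gamma)$ in powers of $\eta$. For $\mathbf j\ne0$, integration by parts gives
$$\left|\int_I\partial_x^{\mathbf j}G_\lambda(\gamma,\dot\gamma)\,\eta^{\mathbf j}\,dt\right|\le|\mathbf j|\,\Theta^{|\mathbf j|}M(\partial_x^{\mathbf j}G_\lambda)(\omega).$$
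Since $\Theta^{|\mathbf j|}\le\Theta\lambda^{1-|\mathbf j|}$, this proves (12).

By Bernstein's inequality, each derivative in $x$ multiplies the bound $A_\lambda$ by at most $4\pi\lambda$. Lemma 8, or the trivial bound when $\lambda=1$, gives $\|D_\lambda\|_{L^2}\lesssim A_\lambda\lambda^{1/2}\log^{5/2}(2\lambda)$. Hence $D=\sum_\lambda D_\lambda$ and $\hat D=\sum_\lambda\hat D_\lambda$ have norms $O(\delta\log^{7/2}(1/\delta))$.

Combining (10)–(12), we obtain
$$S\lesssim\frac{D(\omega)^2+\hat D(\hat\omega)^2}{\max\{\rho,\hat\rho\}}\le\frac{D(\omega)^2}{\rho}+\frac{\hat D(\hat\omega)^2}{\hat\rho}.$$
The pairs with $\min\{\rho,\hat\rho\}\le\delta^2$ contribute $O(\delta^2)$ to the integral of $S$. On the other pairs, we apply (9) to each term. ∎

*Proof of the upper bounds in Theorem 2.* Case 3 follows from Theorem 1. In cases 1 and 2, take $w\asymp(\log N/N)^{1/(2s+p)}$ for noisy evaluations and $w\asymp N^{-1/p}$ for exact evaluations.

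By (1) and (2), $\|\hat a-a\|_j\lesssim w^{s-j}$ for integers $j\le\min\{s,3\}$. Thus $F$ and $\hat F$ both belong to $\mathcal R^2$, or both to $\mathcal F^3$, with a larger constant $\Lambda$. By interpolation, Theorem 3 applies with $\delta\asymp w^{s-1/2}$ in the Riemannian case and $\delta\asymp w^{s-1}$ in the Finsler case. This gives the stated rates for the geodesics of $\hat F$.

By Lemmas 4 and 6, applied to $\hat F$, the $F$-length of a generated path differs from that of $\hat\gamma$ by $O(N^{-2s-1}\hat\rho^{-1/2})$. By (8), the mean of this difference is $O(N^{-2s-1})$, which is negligible. ∎

### 4.6 Lower Bounds

We use a consequence of the chain rule for relative entropy and Pinsker's inequality. Suppose that two metrics differ by $O(w^s)$, and only on a set of queries $U$. For any learner with noisy evaluations, the total variation distance between the two laws of its history satisfies
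$$\mathrm{TV}\lesssim w^s\sqrt{\mathbb E\,[\text{number of queries in }U]},\tag{13}$$
where the expectation is under either metric. The history includes the learner's own randomness.

Let $\chi$ be a smooth radial function with $\chi(0)=1$, with negative radial derivative for $0<|x|<1$, and with $\chi=0$ for $|x|\ge1$. A small constant $c_0>0$ keeps the metrics below in their classes.

**Proposition 9.** Over $\mathcal R^s$ with $s>0$, and over $\mathcal F^s$ with $s\ge3$, every learner with noisy evaluations has $R_{\max}\gtrsim N^{-s/(2s+p-1)}$ at some metric.

*Proof.* In the flat metric, let $x=(0,u)$ and $y=(1/2,u+r)$, where $u\in\mathbb T^{n-1}$ and $|r|\le1/8$. These points are joined by two minimizing segments, with displacements $(\pm1/2,r)$.

Let $U_\pm$ be the $w$-neighborhoods of the middle thirds of the two segments. In the Riemannian case, we take these neighborhoods in $\mathbb T^n$ and use only $r=0$. In the Finsler case, we take them in $\mathbb T^n\times S^{n-1}$, around the positions and the direction of each segment. Separating the parameters by a large multiple of $w$ gives $\asymp w^{-(p-1)}$ pairs with disjoint sets $U_\pm$.

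Fix a pair for which $U_+\cup U_-$ receives $O(Nw^{p-1})$ queries in expectation under the flat metric. Say that the output path *uses* $U_\pm$ if it meets the projection of that set to $\mathbb T^n$. For one sign, say $+$, the probability that it uses $U_+$ but not $U_-$ is at most $1/2$.

Now lower the metric smoothly inside $U_+$, by at most $c_0w^s|v|$, with equality along the middle third. The distance from $x$ to $y$ decreases by $\gtrsim w^s$. A path that does not use $U_+$ gains nothing. A path that uses both sets has excess bounded below by a constant.

Take $w=cN^{-1/(2s+p-1)}$ with $c$ small. By (13), $\mathrm{TV}\le1/4$. Under the lowered metric, the excess is therefore $\gtrsim w^s$ with probability at least $1/4$. ∎

**Proposition 10.** The lower bounds in cases 1 and 2 of Theorem 2 hold for all learners.

*Proof.* Let $F^2=|v|^2+\sum_z\epsilon_zH_z$, with independent uniform signs $\epsilon_z$ and $\asymp w^{-p}$ bumps $H_z$ of disjoint supports. In the Riemannian and Finsler cases, respectively, take
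$$H_z=c_0w^s\chi\Big(\frac{x-x_z}w\Big)|v|^2,\qquad H_z=c_0w^s\chi\Big(\frac{x-x_z}w\Big)\chi\Big(\frac{v/|v|-v_z}w\Big)|v|^2 .$$

*The signs remain uncertain.* Each answer depends on at most one sign. The likelihood therefore factorizes, and the signs are independent given the history, even for an adaptive learner. Let $m_z$ be the posterior mean of $\epsilon_z$, and let $N_z$ count the queries in its bump.

For noisy evaluations, (13) and convexity give $\mathbb E|m_z|\lesssim w^s\sqrt{\mathbb EN_z}$. For exact evaluations, $\mathbb E|m_z|\le\mathbb EN_z$. Take $w=cN^{-1/(2s+p)}$ or $w=cN^{-1/p}$, respectively, with $c$ small. Then the average over $z$ of $\mathbb E(1-m_z^2)$ is at least $1/2$.

*A short path must predict their effect.* Consider a pair with $1/8\le|y-x|\le1/4$, and put $\gamma(t)=x+t(y-x)$ on $[0,1]$. Norms and inner products below are those of $L^2[0,1]$. Define $b_z$, with mean zero, by requiring that
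$$-2\langle b_z,\dot\eta\rangle=\int_0^1\left(\nabla_xH_z(\gamma,\dot\gamma)\cdot\eta+\nabla_vH_z(\gamma,\dot\gamma)\cdot\dot\eta\right)dt$$
whenever $\eta(0)=\eta(1)=0$. Put $b=\sum_z\epsilon_zb_z$, so that $|b|\lesssim w^{s-1}$.

Since $s\ge2$, the second derivatives of the perturbation are $O(c_0)$ for bounded $v$. For curves of bounded speed, it follows that
$$E_F(\gamma+\eta)=E_F(\gamma)-2\langle b,\dot\eta\rangle+(1+O(c_0))\|\dot\eta\|^2 .\tag{14}$$

We may replace any output of Euclidean length above $1/2$ by $\gamma$, since this decreases its excess. Write the output as $\beta=\gamma+\eta$, parametrized with constant Euclidean speed. Then $\eta$ is determined by the history. The $F$-speed of $\beta$ varies by $O(w^s)$, so $E_F(\beta)\le L_F(\beta)^2+O(w^{2s})$. Also, $d_F(x,y)^2$ is at most the energy of the curve with $\dot\eta=b$. Applying (14) to both curves, with $c_0$ small, gives
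$$Ce_F(\beta)+Cw^{2s}\ge\tfrac12\|\dot\eta-b\|^2-\tfrac1{10}\|b\|^2 .$$

By conditional independence,
$$\mathbb E\|\dot\eta-b\|^2\ge\sum_z\mathbb E(1-m_z^2)\|b_z\|^2,\qquad\mathbb E\|b\|^2=\sum_z\|b_z\|^2 .$$
By translation and rotation invariance, the integral $J$ of $\|b_z\|^2$ over our pairs does not depend on $z$. Hence the risk, averaged over the signs, is at least $c'w^{-p}J-Cw^{2s}$ for a constant $c'>0$.

*The size of the effect.* We have
$$-2b_z(t)=\nabla_vH_z(\gamma(t),\dot\gamma)-\int_0^t\nabla_xH_z(\gamma,\dot\gamma)+\text{constant}.$$

In the Riemannian case, suppose that the segment passes $x_z$ near its middle, at a distance in $[w/4,w/2]$. Such pairs have measure $\gtrsim w^{n-1}$. The transverse component of $b_z$ changes by $\gtrsim w^s$ between the first and last thirds of $[0,1]$, and it is constant on each. Thus $w^{-p}J\gtrsim w^{2s-1}$.

In the Finsler case, require in addition that the direction of the segment be at a distance in $[w/4,w/2]$ from $v_z$. Such pairs have measure $\gtrsim w^{2n-2}$. The first term has size $\gtrsim w^{s-1}$ for a time $\gtrsim w$, while the other two are $O(w^s)$. Thus $\|b_z\|^2\gtrsim w^{2s-1}$ and $w^{-p}J\gtrsim w^{2s-2}$.

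Substituting the values of $w$ proves the claim. ∎

**Remark 11.** Applied to the planner that outputs straight segments, this proof shows that the order $1/2$ in Theorem 3 cannot be lowered. The mean excess is $\gtrsim w^{2s-1}$, while $\|g-I\|_r^2\lesssim w^{2s-2r}$.

Below $s=2$, a set of pairs of positive measure can share one geodesic segment. The following lemma gives the form of this fact that we need. Write $z=(z_1,z')\in\mathbb R\times\mathbb R^{n-1}$.

**Lemma 12.** Let $0<s<2$. Let $h$ be continuous and nondecreasing, with $h(r)=1+c_2r^s$ near $0$ and $c_2>0$. Consider the metric $h(|z'|)|v|$. There is $r_0>0$ such that, whenever $|x'|\le r_0$ and $|x_1|\ge1/10$, the origin is a nearest point to $x$ in the hyperplane $\{z_1=0\}$.

See Appendix A.3 for the proof.

**Proposition 13.** Over $\mathcal R^s$ with $0<s<2$, every non-adaptive learner with noisy evaluations has $R_{\max}\ge R_{\rm mean}\gtrsim N^{-2s/(3s+2n)}$ at some metric.

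*Proof.* There are $\asymp w^{-(n-1)}$ disjoint cylinders of radius $2w$ parallel to the first axis. One of them receives $O(Nw^{n-1})$ queries in expectation, whatever the metric is. We translate its axis to $z'=0$.

Take $h$ as in Lemma 12, constant for $r\ge1/4$ and with $\|h(|z'|)-1\|_s\lesssim c_2$. Divide $[0,1/8]$ into blocks of equal length $\ell$, where $C_1\le\ell/w^{1-s/2}\le2C_1$. Fix a smooth function $0\le\varphi\le1$, supported in $(1/4,3/4)$, with integral $\bar\varphi>0$. Fix a unit vector $\mathbf u\in\mathbb R^{n-1}$. With one independent uniform sign for each block, define
$$F(z,v)=\Big(h(|z'|)-c_0w^s\sum_j\varphi(z_1/\ell-j)\,\chi(z'/w-\epsilon_j\mathbf u)\Big)|v| ,$$
extended periodically. Each block thus contains a cheap lane on one of the two sides of the axis.

Let $x$ and $y$ range over small fixed balls around $-\frac18\mathbf e_1$ and $\frac14\mathbf e_1$. Let $d_0$ be the sum of the distances from $x$ to $0$ and from $\frac18\mathbf e_1$ to $y$ in the metric $h(|z'|)|v|$. A path through these two points can follow every cheap lane, changing sides where $\varphi$ vanishes. Hence
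$$d_F(x,y)\le d_0+\tfrac18(1-c_0\bar\varphi w^s)+C(C_1^{-2}+c_2)w^s .\tag{15}$$

As before, we may assume that the output $\beta$ has Euclidean length at most $1/2$. Its lift then crosses the slab $0\le z_1\le1/8$ and meets no translate of that slab. Let $(r,q(r))$ be its first point with $z_1=r$, and put
$$G_j^\pm=\int\varphi(r/\ell-j)\,\chi(q(r)/w\mp\mathbf u)\,dr .$$
Apply Lemma 12 to the parts of $\beta$ before its first entry into the slab and after its last exit. This gives
$$L_F(\beta)\ge d_0+\tfrac18-c_0w^s\sum_jG_j^{\epsilon_j}.\tag{16}$$

The two possible lanes of a block are disjoint, so $G_j^++G_j^-\le\ell\bar\varphi$. Therefore $\mathbb EG_j^{\epsilon_j}\le\frac12\ell\bar\varphi(1+\mathrm{TV}_j)$, where $\mathrm{TV}_j$ compares the laws of the history given $\epsilon_j=\pm1$. By (13), the average of $\mathrm{TV}_j$ over the blocks is $O(w^s\sqrt{Nw^{n-1}\ell})$. It is at most $1/2$ if $w=cN^{-2/(3s+2n)}$ with $c$ small in terms of $C_1$.

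Subtracting (15) from (16), we obtain
$$\mathbb E\,e_F(\beta)\ge\left(\tfrac1{32}c_0\bar\varphi-C(C_1^{-2}+c_2)\right)w^s .$$
For large $C_1$ and small $c_2$, this is $\gtrsim w^s$. The set of pairs has measure bounded below independently of $N$, which proves the claim. ∎

Propositions 9, 10, and 13 complete the proofs of Theorems 1 and 2.

## 5 Conclusion and Future Work

We determined, up to logarithmic factors, how well geodesics on a torus can be learned from noisy infinitesimal values, in the cases of Table 1. For the worst pair, the midpoint tree of a curve limits the noise that it can collect. For a random pair under bounded curvature, the excess is quadratic in the error of the metric despite the cut locus. Below $s=2$, geodesics can merge, and this gain disappears for non-adaptive learners.

Several questions are not settled here.

- For $s<2$, we do not determine the adaptive rates. For the worst pair, our results place the exponent between $2s/(3s+2n)$ and $s/(2s+n-1)$.
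- We do not treat general Finsler metrics with $s<3$, the worst pair under exact evaluations, or domains with boundaries and obstacles.
- Our learner knows $s$ and stores its actors and critics in tables. The lower bounds also apply to neural actor-critic methods, within the stated restrictions on adaptivity. Whether gradient training attains the upper bounds remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 4

By induction,
$$V_D(x,y)^2=2^D\min\sum_{j=0}^{2^D-1}V_0(x_j,x_{j+1})^2,$$
where the minimum is over grid sequences from $x$ to $y$. The generated sequence attains it.

Cut a minimizing $\hat F$-geodesic into $2^D$ arcs of equal length and round their endpoints to the grid. Freezing the base point on each arc and using convexity in $v$ gives $V_0\le2^{-D}d_{\hat F}(x,y)+O(N4^{-D})$ for each step. Thus $V_D\le d_{\hat F}+O(N2^{-D})$.

The $\hat F$-length of a segment is at most $V_0+O(NV_0^2)$. By the Cauchy–Schwarz inequality, the generated polygon has length at most $V_D+O(N2^{-D}V_D^2)$. Moving the endpoints costs $O(4^{-D})$. The excess is therefore $O(N2^{-D})$, and the claim follows. ∎

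### A.2 Proof of Lemma 8

We may assume that $g$ is smooth. Indeed, mollification preserves the bounds on $g$, and the geodesic flows converge uniformly for bounded times and velocities.

Let $\phi_t$ be the geodesic flow on the tangent bundle. By Liouville's theorem, it preserves
$$d\mu=\zeta(F(x,v))\det g(x)\,dx\,dv ,$$
where $\zeta\ge0$ is a fixed nonzero smooth function supported in $(1,2)$. For an interval $I$, let $M_If$ be the supremum of $|\int_{I'}f\circ\phi_t\,dt|$ over the subintervals $I'$ of $I$. By homogeneity, it suffices to bound $M_{[-T_0,T_0]}f$ in $L^2(\mu)$. All norms below refer to this space.

Put $l=\log(2\lambda)$ and $t_0=c/l^2$, with $c$ small. Let $W$ be the supremum of
$$|I|^{-1}\Big\|\int_If\circ\phi_t\,dt\Big\|^2$$
over all intervals with $|I|\le t_0$ and all $f$ satisfying the hypotheses. It is finite.

We first use the Rademacher–Menshov argument. A subinterval of $I$ is a union of at most two dyadic subintervals of $I$ of each of $O(l)$ lengths, and a remainder of length $O(\min\{|I|,1/\lambda\})$. For each length, we bound the largest squared integral by the sum of all of them. This gives
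$$\|M_If\|^2\lesssim|I|\left(l^2W+\lambda^{-1}\right)\qquad(|I|\le t_0).\tag{17}$$

Next, put $P=\nabla_x\Delta_x^{-1}f$, so that $\operatorname{div}_xP=f$. The frequency restriction gives $|P|+|\nabla_vP|\lesssim1/\lambda$ for $|v|=1$. It also shows that each $\partial_{x_j}P_i$, divided by a constant, satisfies the hypotheses imposed on $f$.

Write $\phi_u(x,v)=(y,\dot y)$ and $\partial y/\partial v=u(\mathrm{Id}+Q_u)$. For $0<|u|\le1$, both $Q_u$ and $\partial\dot y/\partial v$ are bounded. The chain rule gives
$$\frac1u\sum_i\partial_{v_i}(P_i\circ\phi_u)=f\circ\phi_u+\sum_{i,j}(\partial_{x_j}P_i\circ\phi_u)(Q_u)_{ji}+O\Big(\frac1{\lambda|u|}\Big).$$
Multiply by $f$, integrate against $\mu$, and integrate the left side by parts in $v$. Together with the trivial bound, this yields
$$\Big|\int f\cdot\Big(f\circ\phi_u+\sum_{i,j}(\partial_{x_j}P_i\circ\phi_u)(Q_u)_{ji}\Big)d\mu\Big|\lesssim\min\Big\{1,\frac1{\lambda|u|}\Big\}.\tag{18}$$

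We have no bound on the derivatives of $Q_u$ in $v$, but we can bound its derivatives in time. Along a fixed geodesic, put $Q(t,t')=Q_{t'-t}\circ\phi_t$. Let $\Pi(t)$ be the coordinate matrix of a parallel orthonormal frame. Both $\Pi$ and $\Pi^{-1}$ have bounded derivatives. The Jacobi equation gives
$$\mathrm{Id}+Q(t,t')=\Pi(t')\,\frac{Y(t,t')}{t'-t}\,\Pi(t)^{-1},$$
$$Y(t,t')=(t'-t)\,\mathrm{Id}-\int_t^{t'}(t'-r)K(r)Y(t,r)\,dr ,$$
where the curvature matrix $K$ is bounded.

With $u=t'-t$, the last integral is $O(|u|^3)$. Its first derivatives in $t$ and $t'$ are $O(u^2)$, and its mixed derivative is $O(|u|)$. It follows that $Q(t,t)=0$ and that $\partial_tQ$, $\partial_{t'}Q$, and $\partial_t\partial_{t'}Q$ are bounded. Integrating by parts once in each time variable, we obtain
$$\Big|\iint_{I\times I}(f\circ\phi_t)(\partial_{x_j}P_i\circ\phi_{t'})\,Q_{ji}(t,t')\,dt\,dt'\Big|\lesssim|I|\,M_If\cdot M_I(\partial_{x_j}P_i).$$

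Now use the invariance of $\mu$ to shift (18) by the time $t$, and integrate over $(t,t')\in I\times I$. The preceding bound, the Cauchy–Schwarz inequality, and (17) give
$$W\lesssim l/\lambda+t_0\left(l^2W+\lambda^{-1}\right).$$
For small $c$, the term containing $W$ is absorbed, so $W\lesssim l/\lambda$.

Finally, cover $[-T_0,T_0]$ by $O(1/t_0)$ intervals of length $t_0$. By (17),
$$\|M_{[-T_0,T_0]}f\|\lesssim t_0^{-1}\left(t_0\,l^3/\lambda\right)^{1/2}\lesssim l^{5/2}\lambda^{-1/2}.\qquad∎$$

### A.3 Proof of Lemma 12

Consider a path from $x$ to the hyperplane, and let $r$ be the minimum of $q=|z'|$ along it. By the Cauchy–Schwarz inequality,
$$h(q)|\dot z|\ge h(r)|\dot z_1|+\sqrt{h(q)^2-h(r)^2}\;|\dot q| .$$
The length of the path is therefore at least
$$\Psi(r)=|x_1|\,h(r)+\int_r^{|x'|}\sqrt{h(q)^2-h(r)^2}\,dq .$$
For $0<r<|x'|$,
$$\Psi'(r)=h'(r)\Big(|x_1|-\int_r^{|x'|}\frac{h(r)\,dq}{\sqrt{h(q)^2-h(r)^2}}\Big).$$
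Up to a constant depending on $c_2$, the last integral is at most $\int_r^{r_0}(q^s-r^s)^{-1/2}dq$. Splitting at $q=2r$ shows that this is $O(r_0^{1-s/2})$, because $s<2$. For small $r_0$, the function $\Psi$ is thus nondecreasing, and every path has length at least $\Psi(0)$.

To attain $\Psi(0)$, move toward both the axis and the hyperplane, with $|dz_1/dq|=(h(q)^2-1)^{-1/2}$. By the same integral bound, this path reaches the axis before it reaches the hyperplane. It then follows the axis to the origin. ∎

## References

- E. Aamari, C. Berenfeld, and C. Levrard (2022). Optimal reach estimation and metric learning. arXiv:2207.06074.
- E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Annals of Statistics* 36.
- E. Arias-Castro and P. A. Chau (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
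- J.-Y. Audibert and A. B. Tsybakov (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35.
- A.-m. Farahmand (2011). Action-gap phenomenon in reinforcement learning. *NeurIPS*.
- C. Fefferman, J. Marty, and K. Ren (2025). Recovering geodesic distances from noisy observations. arXiv:2511.13025.
- F. Golse, P.-L. Lions, B. Perthame, and R. Sentis (1988). Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis* 76.
- H. Jeon and Y. Lee (2026). Recursive value learning for long-horizon offline goal-conditioned RL. arXiv:2609.02237.
- T. Jurgenson, O. Avner, E. Groshev, and A. Tamar (2020). Sub-goal trees: a framework for goal-based reinforcement learning. *ICML*.
- K. Kasaura (2024). Generation of geodesics with actor-critic reinforcement learning to predict midpoints. arXiv:2407.01991.
- D. Kelshaw and L. Magri (2024). Computing distances and means on manifolds with a metric-constrained Eikonal approach. arXiv:2404.08754.
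- X. Mao and A. Rubinstein (2026). Approximation schemes for edit distance and LCS in quasi-strongly subquadratic time. arXiv:2603.29702.
- S. Park, A. Oberai, P. Atreya, and S. Levine (2025). Transitive RL: value learning via divide and conquer. arXiv:2510.22512.
- M. Rumpf and B. Wirth (2015). Variational time discretization of geodesic calculus. *IMA Journal of Numerical Analysis* 35. arXiv:1210.2097.
- C. J. Stone (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.
- J. Taupin (2026). Estimation of conformal metrics. arXiv:2602.16466.
- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
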